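# Sharp minimization without random perturbation: the optimal rate for an unknown norm is exp(−Θ(k²))

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization of a function with a sharp minimum from its exact values is studied in a fixed dimension $n\ge2$. For every deterministic method we construct a norm $h$ and a point $x^*$ such that, on the function $h(x-x^*)$, the $k$th evaluated point is at distance at least $\exp(-Ck^2)$ from $x^*$. A finite difference method attains this order for all Lipschitz, weakly convex functions that are sharp and strongly semismooth at the minimizer. It needs the constants of the class, but not the optimal value. With $P$ values per round, accuracy $\varepsilon$ takes $\Theta\big(1+\sqrt{\log(1/\varepsilon)/\log 2P}\big)$ rounds. Perturbations with a Lipschitz density reduce the number of values to $O(\log\log(1/\varepsilon))$, and to $(n+1)(n+2)$ for norms, with success probability $2/3$. In contrast, a method that draws boundedly many random bits per value, as with Bernoulli perturbations, has worst-case error at least $\exp(-Ck^3)$.

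*Keywords:* Simultaneous perturbation; Finite differences; Sharp minimum; Semismooth function; Oracle complexity

## 1. Introduction

When only the values of a function are available, its gradient is replaced by finite differences (Kiefer and Wolfowitz, 1952) or by differences at randomly perturbed points, as in simultaneous perturbation stochastic approximation (SPSA). Spall (1992) used Bernoulli perturbations, while Bartkutė and Sakalauskas (2007) used perturbations with a Lipschitz density. For a semismooth function with a sharp minimum, computed without noise, the latter authors gave the bound $O(k^{-\gamma})$, $1<\gamma<2$, on the mean square distance from the $k$th iterate to the minimizer of the smoothed function. They left open the choice of the perturbation and the comparison with finite differences. We ask how far such a rate can be improved by *any* method that uses exact values, and how the answer depends on the kind of perturbation.

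With subgradients, sharp convex functions can be minimized at a linear rate (Polyak, 1969). Charisopoulos and Davis (2024) obtained accuracy $\varepsilon$ from $O(\log\log(1/\varepsilon))$ subgradients for sharp, strongly semismooth functions with known optimal value. Gebken and Ulbrich (2026) give another superlinear method that uses derivatives. In one variable, function values suffice for superlinear convergence (Mifflin and Strodiot, 1993), and even for quadratic convergence on strongly semismooth equations (Potra et al., 1998). In several variables, convex functions can be minimized from values at a linear rate (Protasov, 1996; Lee et al., 2018). The recent lower bounds for exact values (Kerger, 2026; Dorn et al., 2026) concern large dimensions. We know of no published bound that excludes quadratic convergence from values at a sharp convex minimum of this kind.

Our main result is such a bound, together with a method that matches it. In a fixed dimension $n\ge2$, the optimal deterministic error after $k$ values is $\exp(-\Theta(k^2))$ on the weakly convex class defined in Section 2. The lower bound already holds for translates of norms, whose minimizer can be found to any accuracy from a bounded number of values if continuous perturbations are allowed. When the condition number is at least $\sqrt n$, we also determine the asymptotic dependence on $n$ up to a factor of order $\sqrt{n\log n}$. The fast methods below are of secant type and differ from the SPSA recursion.

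Several ideas are borrowed. Resisting oracles and nested hard instances go back to Nemirovski and Yudin (1983), and adversaries that build a convex polygon probe by probe occur in geometric probing (Cole and Yap, 1987). Our step is a derivative-free relative of the Newton steps of Qi and Sun (1993) and Charisopoulos and Davis (2024), with the matrix reused as in Shamanskii (1967). The accuracy of differences of a convex function at a random point is due to Lee et al. (2018). The randomized bounds mainly combine these ideas and serve for comparison.

Section 2 fixes the class of functions and the model of computation. The methods are described in Section 3 and the lower bounds in Section 4. Section 5 treats the mean absolute error. Proofs are collected in Appendix A.

## 2. Assumptions and definitions

Let $n\ge2$, $0<\mu<K$ and $M\ge0$. The problem is

$$f(x)\to\min,\qquad x\in\mathbb R^n. \tag{1}$$

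We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\partial f$ for the generalized gradient (Clarke, 1983). The class $F_M$ consists of the functions such that

- (A) $f$ is Lipschitz with constant $K$;
- (B) for some $x^*\in B(0,1)$, with $f^*=f(x^*)$, we have $f(x)-f^*\ge\mu\|x-x^*\|$ for all $x$;
- (C) $|f(x)-f^*-\langle g,x-x^*\rangle|\le M\|x-x^*\|^2$ for all $x$ and all $g\in\partial f(x)$;
- (D) $f(x)+M\|x\|^2$ is convex.

Condition (C) is the strong form of semismoothness (Mifflin, 1977) at $x^*$, and (D) is weak convexity.

**Example 1.** If $h$ is a norm with $\mu\|\cdot\|\le h\le K\|\cdot\|$ and $\|x^*\|\le1$, then $h(x-x^*)$ belongs to $F_0\subset F_M$. We call it a *shifted norm*. Up to an additive constant, the test functions $\sum_j a_j|x_j|$ of Bartkutė and Sakalauskas (2007) are of this form.

**Remark 1.** Those authors also assume a uniform semicontinuity of $\partial f$. We do not impose it, since it fails for every norm.

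A method knows $n,K,\mu,M$. In each *round* it chooses at most $P$ points, depending on the earlier answers, and receives the exact values of $f$ there. For $0<\varepsilon\le1/2$ put $L=\log(1/\varepsilon)$.

Let $N_P(\varepsilon)$ be the least number of rounds in which a deterministic method can return a point of $B(x^*,\varepsilon)$ for every $f\in F_M$. Let $N^{\rm ran}(\varepsilon)$ be the least number of values with which a randomized method can do so with probability at least $2/3$ for every $f\in F_M$.

The positive constants $c,C,C_1,C_2$ depend only on $n,K,\mu,M$. After dividing $f$ by $K$, we take $K=1$ in all constructions and proofs.

## 3. Convergence of the methods

Put $\delta=\mu/20$. For $0<\eta\le\delta$, call $f$ *$\eta$-normalized* if $f\in F_\eta$ and $\|x^*\|\le\delta$. If $f\in F_M$ and $\|x^0-x^*\|\le r$, then

$$x\mapsto(\delta/r)\,f(x^0+rx/\delta) \tag{2}$$

is $\eta$-normalized whenever $Mr/\delta\le\eta\le\delta$.

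A *probe* at a unit vector $u$ is a triple $(y,\sigma,g)$ with $\sigma>0$, $B(y,\sigma)\subset B(u,\delta)$ and $\|g\|\le n$, for which $f(y)$ is known. It is *$\theta$-accurate along* $d\in B(0,1)$ if

$$|f(y+\sigma d)-f(y)-\sigma\langle g,d\rangle|\le\theta\sigma. \tag{3}$$

A *frame* consists of probes $(y_i,\sigma_i,g_i)$ at unit vectors $u_0,\dots,u_n$, constructed one after another. The vector $u_0$ is arbitrary. For $i\ge1$, we choose $u_i$ orthogonal to $g_l-g_0$ for all $l<i$, and with $\langle u_i,g_0\rangle\le0$.

Given a frame, a point $x$ and $\rho>0$, put $\lambda_i=\sigma_i/\rho$ and

$$b_i=\frac1{\lambda_i}\left[(1+\lambda_i)\,f\!\left(\frac{y_i+\lambda_ix}{1+\lambda_i}\right)-f(y_i)\right].$$

This is the value at $x$ of a secant line through $y_i$. The next point $x^+$ solves

$$\langle g_i-g_0,\;x-x^+\rangle=b_i-b_0,\qquad i=1,\dots,n. \tag{4}$$

Each such step costs $n+1$ values.

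**Lemma 1.** *Let $f$ be $\eta$-normalized, $\theta\le\delta$ and $\|x-x^*\|\le\rho$. Suppose that, for each $i$, the $i$th probe is $\theta$-accurate along $u_i$ and along $(x-x^*)/\rho$. Then (4) has a unique solution, and $\|x^+-x^*\|\le C_1(\theta\rho+\eta)$, where $C_1\ge1$.*

The deterministic and the randomized method find their probes in different ways.

**Lemma 2.** *Let $f$ be $\eta$-normalized and $8\eta\le\theta\le\delta$. At any unit vector, a probe that is $\theta$-accurate along every $d\in B(0,1)$ can be found deterministically in at most $13n\log(1/\theta)/\log2P+C$ rounds.*

**Lemma 3.** *Let $f$ be $\eta$-normalized, and let $\xi$ have the Lipschitz density proportional to $\max(1-\|\xi\|,0)$. Put $y=u+\delta\xi/2$ and $\sigma=\eta^2$, and let $g$ have the coordinates $(f(y+\sigma e_j)-f(y))/\sigma$. For each fixed $d\in B(0,1)$, this probe is $\eta$-accurate along $d$ with probability at least $1-C\eta$.*

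**Theorem 1.** *For all $P\ge1$ and $0<\varepsilon\le1/2$,*

$$N_P(\varepsilon)\le70(n+1)\sqrt{\frac{nL}{\log2P}}+C\log\Big(2+\frac{L}{\log2P}\Big), \tag{5}$$

$$N^{\rm ran}(\varepsilon)\le(n+1)(n+2)\log_2(1+L)+C. \tag{6}$$

*If $M=0$, then $N^{\rm ran}(\varepsilon)\le(n+1)(n+2)$ for every $\varepsilon$.*

## 4. Study of the best possible rate

In the main theorem, a single function is hard for all $k$ at once. Its optimal value is zero, so knowing $f^*$ does not help.

**Theorem 2.** *Let $1\le P_1\le P_2\le\cdots$, and let a deterministic method evaluate at most $P_k$ points in round $k$. There is a shifted norm in $F_0$ on which, for every $k\ge1$, every point $x$ evaluated in round $k$ satisfies*

$$\|x-x^*\|\ge\exp(-Ck^2\log2P_k). \tag{7}$$

The idea, for $P_k=1$, is to keep a corner of a planar unit ball on every evaluated ray. A new value reduces the corner angles by a constant factor only. The set of possible minimizers then has to shrink by a factor comparable to these angles, up to a power of $k$. The product of these factors is $\exp(-O(k^2))$.

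The output of a method can be evaluated in one more round, and at least one round is needed when $\varepsilon\le1/2$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *For every $M\ge0$, all $P\ge1$ and all $0<\varepsilon\le1/2$,*

$$c\left(1+\sqrt{\frac{L}{\log2P}}\right)\le N_P(\varepsilon)\le C\left(1+\sqrt{\frac{L}{\log2P}}\right).$$

In particular, no deterministic method with a bounded number of values per iteration converges with an order greater than one on all shifted norms.

The next theorem shows that the factor in front of $\sqrt L$ must grow with the dimension, if the condition number is allowed to grow.

**Theorem 3.** *Let $m$ be an integer with $1\le m\le n/2$ and $m<(K/\mu)^2$. Then, even for shifted norms alone,*

$$\liminf_{\varepsilon\to0}\frac{N_1(\varepsilon)}{\sqrt L}\ge\frac m{\sqrt{\log(64m)}}.$$

For $K/\mu\ge\sqrt n$, the limit points of $N_1(\varepsilon)/\sqrt L$ thus lie between absolute multiples of $n/\sqrt{\log n}$ and $n^{3/2}$.

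A method that uses finitely many random bits can be simulated deterministically by following all their outcomes in parallel. Taking $P_k=2^{bk}$ or $P_k=2^b$ in Theorem 2, we obtain:

**Corollary 2.** *Let a method draw at most $b$ random bits before each evaluation. There is a shifted norm on which, for every outcome and every $k$, the $k$th evaluated point is at distance at least $\exp(-C(b+1)k^3)$ from $x^*$. If the method draws at most $b$ bits altogether, $k^3$ can be replaced by $k^2$.*

One Bernoulli perturbation per value corresponds to $b=n$. However they are processed, such perturbations cannot reproduce the rate (6). That rate has the optimal order:

**Theorem 4.** *If $M>0$, then $N^{\rm ran}(\varepsilon)\ge\frac14\log_2L-C$, even for the convex functions in $F_M$.*

Table 1. Number of values needed for accuracy $\varepsilon\to0$, with $n$ fixed

| Randomness | $M=0$ | $M>0$ |
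|---|---|---|
| None | $\Theta(\sqrt L)$ | $\Theta(\sqrt L)$ |
| Boundedly many bits per value | $\Omega(L^{1/3})$, $O(\sqrt L)$ | $\Omega(L^{1/3})$, $O(\sqrt L)$ |
| Lipschitz density, or unrestricted | $\Theta(1)$ | $\Theta(\log L)$ |

## 5. Minimization of the mean absolute error

Bartkutė and Sakalauskas (2007) calibrate an option pricing model by minimizing a mean absolute error

$$f(x)=\frac1T\sum_{i=1}^T|R_i(x)|. \tag{8}$$

Suppose that the residuals $R_i$ and their gradients are Lipschitz, and that (B) holds. Then (A) and (D) hold with suitable constants. Every $g\in\partial f(x)$ has the form $T^{-1}\sum_is_i\nabla R_i(x)$ with $s_i\in\partial|\cdot|(R_i(x))$. Near $x^*$ we have $s_iR_i(x^*)=|R_i(x^*)|$, so Taylor's formula gives (C) there. Away from $x^*$, (C) follows from (A) after increasing $M$. Theorem 1 therefore applies to (8).

The lower bound persists for a linear model that fits the data exactly.

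**Corollary 3.** *Let $K/\mu>\sqrt{n-1}$. For every deterministic method that uses $N\ge1$ values, there is a function (8) in $F_0$, with affine residuals, $f^*=0$ and $T\le N+C$, on which the error of the method is at least $\exp(-CN^2)$.*

## 6. Conclusions and open questions

On the class (A)–(D), in a fixed dimension $n\ge2$, the best deterministic rate from function values is $\exp(-\Theta(k^2))$. This is faster than any linear rate and slower than any order greater than one. Perturbation with a Lipschitz density gives quadratic convergence with high probability, whereas Bernoulli perturbation cannot.

The upper bounds count evaluations in exact arithmetic, and the constants $C$ may be exponential in $n$. No claim is made about noisy values. Two gaps remain: the dependence on the dimension, between $n/\sqrt{\log n}$ and $n^{3/2}$, and the exponent for Bernoulli perturbations, between $k^2$ and $k^3$.

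## Appendix A

We use two facts from Clarke (1983). Wherever $t\mapsto f(x+td)$ is differentiable, its derivative equals $\langle g,d\rangle$ for some $g\in\partial f(x+td)$. If $\varphi=f+\eta\|\cdot\|^2$ is convex, its subdifferential at $x$ is $\partial f(x)+2\eta x$. For an $\eta$-normalized $f$, this function $\varphi$ is convex, and it is 2-Lipschitz on $B(0,2)$.

**Proof of Lemma 1.** If $y\in B(u_i,\delta)$, then $\|y-x^*-u_i\|\le2\delta$. By (A)–(C), every $g\in\partial f(y)$ satisfies

$$\langle g,u_i\rangle\ge\langle g,y-x^*\rangle-2\delta\ge\mu(1-2\delta)-4\eta-2\delta\ge\mu-8\delta.$$

Integrating from $y_i$ to $y_i+\sigma_iu_i$ and using (3), we get $\langle g_i,u_i\rangle\ge\mu-9\delta\ge\mu/2$.

Let $G$ be the matrix with rows $g_i-g_0$. By the choice of $u_i$, each row is at distance at least $\mu/2$ from the span of the preceding rows. Hence $|\det G|\ge(\mu/2)^n$. The rows have length at most $2n$, so $\|G^{-1}\|\le C$.

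Fix a probe and omit its index. Put $q=(y+\lambda x)/(1+\lambda)$ and $y'=y+\lambda(x-x^*)\in B(y,\sigma)$. Then $y'-x^*=(1+\lambda)(q-x^*)$ and $\|y'-x^*\|\le2$. By (C), the function

$$\chi(t)=\big[f(x^*+t(y'-x^*))-f^*\big]/t$$

satisfies $|\chi'|\le4\eta$ almost everywhere. Comparing $t=1$ with $t=1/(1+\lambda)$ gives

$$|(1+\lambda)f(q)-f(y')-\lambda f^*|\le4\eta\lambda.$$

By (3), $|f(y')-f(y)-\lambda\langle g,x-x^*\rangle|\le\theta\rho\lambda$. Consequently

$$|b_i-f^*-\langle g_i,x-x^*\rangle|\le\theta\rho+4\eta,\qquad i=0,\dots,n.$$

Subtracting the relation for $i=0$ and using (4), we see that each coordinate of $G(x^+-x^*)$ has modulus at most $2(\theta\rho+4\eta)$. □

**Proof of Lemma 2.** Consider $\varphi$ on a segment parallel to a coordinate axis, parametrized as $[t-s,t+s]$. Let $m_-\le m_+$ be the secant slopes on its two halves, and call $\Delta=m_+-m_-$ its *defect*.

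Convexity gives $\varphi(t+s/2)\ge\varphi(t)+m_-s/2$, so the secant slope on $[t+s/2,t+s]$ is at most $m_++\Delta$. Likewise, the secant slope on $[t-s,t-s/2]$ is at least $m_--\Delta$. The derivative therefore increases by at most $3\Delta$ on $[t-s/2,t+s/2]$.

Divide this middle half into $6P$ equal segments. Their defects sum to at most $3\Delta$, so one of them has defect at most $\Delta/(2P)$. Finding it takes $12P+1$ values, hence at most 13 rounds.

Put $\theta'=\theta/(10\sqrt n)$ and start from the ball $B(u,\delta)$. For $j=1,\dots,n$, take the diameter of the current ball parallel to $e_j$. Its defect is at most 4. Repeat the subdivision until a segment $[y-se_j,y+se_j]$ of defect at most $\theta'$ is found. Take its slope $m_+$ as the $j$th coordinate of $g$, and replace the current ball by its subset $B(y,\theta's)$.

For $x$ in the new ball, the $j$th coordinate of any subgradient of $\varphi$ at $x$ lies between

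$$\frac{\varphi(x)-\varphi(x-se_j)}s\ge m_--4\theta'\qquad\text{and}\qquad\frac{\varphi(x+se_j)-\varphi(x)}s\le m_++4\theta'.$$

It is thus within $5\theta'$ of $m_+$. On the last ball $B(y,\sigma)$, every element of $\partial f$ is within $5\sqrt n\,\theta'+4\eta\le\theta$ of $g$. This gives (3) for all $d$, and $\|g\|\le2\le n$. Each coordinate needs at most $\lceil\log(4/\theta')/\log2P\rceil$ subdivisions. □

**Proof of Lemma 3.** Clearly $\|g\|\le\sqrt n$ and $B(y,\sigma)\subset B(u,\delta)$. Put $S(d)=\varphi(y+\sigma d)-2\varphi(y)+\varphi(y-\sigma d)$. The density $\psi$ of $y$ is Lipschitz and supported in $B(u,\delta/2)$, so

$$E\,S(d)=\int\big(\varphi(y+\sigma d)-\varphi(y)\big)\big(\psi(y)-\psi(y+\sigma d)\big)\,{\rm d}y\le C\sigma^2.$$

Take $g'\in\partial f(y)$. By convexity, $\varphi(y+\sigma d)-\varphi(y)-\sigma\langle g'+2\eta y,d\rangle$ lies in $[0,S(d)]$. Hence

$$|f(y+\sigma d)-f(y)-\sigma\langle g',d\rangle|\le S(d)+\sigma^2.$$

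Applying this to $d$ and to each $e_j$ bounds the left side of (3) by $S(d)+\sum_jS(e_j)+(n+1)\sigma^2$. The expectation of this bound is at most $C\sigma^2$. By Markov's inequality, it exceeds $\eta\sigma$ with probability at most $C\sigma/\eta=C\eta$. □

**Proof of Theorem 1.** By (A) and (B), the best point of a $\mu r$-net of $B(0,1)$ is within $r$ of $x^*$. For $r\le1$, such a net needs at most $(3/(\mu r))^n$ points.

Write $\ell=\log2P$, and suppose that $x^*$ is known to within $r$. Apply (2) with $\eta=(M+1)r/\delta$, and put

$$\Lambda=\log(1/\eta),\qquad\log(1/\theta)=\min\{\sqrt{\Lambda\ell/n},\ \Lambda/2\}.$$

There is $r_*\in(0,1)$, independent of $P$, such that $r\le r_*$ implies $8\eta\le\theta\le\delta$ and $C_1\theta\le\sqrt\theta\le1/2$.

Build one frame by Lemma 2. Starting from $x=0$ and $\rho_0=\delta$, repeat (4) with $\rho_{j+1}=C_1(\theta\rho_j+\eta)$. By Lemma 1, the error after $j$ steps is at most $\rho_j\le\theta^{j/2}+2C_1\eta$. It is at most $3C_1\eta$ after

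$$\lceil2\Lambda/\log(1/\theta)\rceil\le2\sqrt{n\Lambda/\ell}+5$$

steps. In the original variables the error is then at most $Cr^2\le r^{3/2}$, if $r_*$ is small enough. Including the frame, this stage takes at most $15(n+1)\sqrt{n\log(1/r)/\ell}+C$ rounds.

Let $L_j=(2/3)^jL$, and let $J\ge0$ be the first index with $L_J\le\ell/n+\frac32\log(1/r_*)$. A net of at most $CP$ points gives accuracy $e^{-L_J}$. If $J\ge1$, then $e^{-L_J}\le r_*$, and the stages with $r=e^{-L_j}$, $j=J,\dots,1$, lead to accuracy $\varepsilon$. Since $J\le C\log(2+L/\ell)$ and $15\sum_{j\ge1}(2/3)^{j/2}<70$, we obtain (5).

In a randomized stage, build the frame by Lemma 3 with independent perturbations, and make one step (4) from $x=0$ with $\rho=\delta$. This takes $(n+1)(n+2)$ values. The directions $u_i$ and $-x^*/\delta$ are determined before the $i$th perturbation is drawn. With probability at least $1-C\eta$, Lemma 1 therefore gives an error of at most $C\eta r$ in the original variables.

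If $M=0$, we may take $r=1$ and $\eta$ arbitrarily small, so one stage suffices. In general, take $\eta=(M+1)r/\delta$. A stage then replaces $r_j$ by $r_{j+1}=C_2r_j^2$, where $C_2\ge1$, and fails with probability at most $Cr_j$. Use a net to reach a constant $r_0$ so small that $\eta\le\delta$, $C_2r_0\le1/e$ and the failure probabilities sum to at most $1/3$. Then $r_j\le\exp(-2^j)$, which proves (6). □

Theorems 2 and 3 rest on a planar construction. A *record* is a finite set of pairs $(a,v)\in\mathbb R^2\times(0,\infty)$, some of which are *marked*. For a centre $z\in\mathbb R^2$, each pair gives two *nodes* $\pm(a-z)/v$. Let $Q(z)$ be the convex hull of the nodes, and let $h_z$ be the norm with unit ball $Q(z)$.

The *angle* of a convex polygon at one of its points is the length of the arc of unit outer normals there. It is positive exactly at the vertices, and the angles sum to $2\pi$. The angle at a given point cannot increase when the polygon grows.

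Given $\alpha>0$ and a closed disc $Z$, call a record *$(\alpha,Z)$-admissible* if, for all $z\in Z$, the angle of $Q(z)$ at every marked node is at least $\alpha$. In that case, for all $z\in Z$,

$$h_z(a-z)\le v\ \text{ for every pair, with equality for the marked pairs.} \tag{1A}$$

Fix $\nu\in[1/2,1)$. The initial record consists of the marked pairs

$$\big((\cos(\pi j/k_0),\sin(\pi j/k_0)),\ \sqrt\nu\,\big),\qquad j=1,\dots,k_0.$$

For $z=0$, its nodes form a regular polygon of circumradius $\nu^{-1/2}\in(1,1/\nu)$. Take $k_0$ large, $\alpha_0=1/k_0$, and a small disc $Z_0\subset B(0,1/\sqrt n)$ centred at $0$. The initial record is then $(\alpha_0,Z_0)$-admissible.

Moreover, for $z\in Z_0$, every convex set with the initial nodes on its boundary contains $B(0,1)$ and lies in $B(0,1/\nu)$. Indeed, beyond any edge of the initial polygon, such a set is confined to the triangle cut off by the prolongations of the two adjacent edges.

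All later records contain the initial one and have $\alpha\le\alpha_0$ and $Z\subset Z_0$. Admissibility thus implies

$$\nu\|\cdot\|\le h_z\le\|\cdot\|. \tag{2A}$$

**Lemma 4.** *Let $A\subset\mathbb R^2$ consist of $s\ge2$ points, let $Z$ be a disc of radius $r$, and put $\tau=r/(2s^2)$. The concentric disc of radius $r/2$ contains a point $z_1$ at distance at least $\tau$ from every line through two points of $A$.*

*Suppose that the points of a record belong to $A$, and that $\|z-z_1\|\le t\tau$ with $t\le1/2$. When the centre moves from $z_1$ to $z$, every difference of two nodes changes by at most $t$ times its length, and the angle at every node decreases by at most $4t$.*

**Proof.** There are at most $s^2/2$ lines. The $\tau$-neighbourhood of each covers an area of at most $2\tau r$ in the smaller disc. The total is at most $r^2/2<\pi r^2/4$, so $z_1$ exists.

A difference of nodes has the form $\kappa(a-z)-\kappa'(a'-z)$ with real $\kappa,\kappa'$. It changes by $|\kappa-\kappa'|\,\|z-z_1\|$. Take one of our lines containing both $a$ and $a'$. At $z_1$, the component of the difference normal to this line has modulus at least $|\kappa-\kappa'|\tau$. This proves the assertion on differences.

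Each difference therefore turns by at most $\arcsin t\le2t$. A unit vector is an outer normal at a node $p$ exactly when it has a non-positive product with $p'-p$ for all nodes $p'$. The normals at distance at least $2t$ from both ends of the normal arc keep this property. □

**Lemma 5.** *Let a record be $(\alpha,Z)$-admissible, let $a\in\mathbb R^2$, and let $0<\beta\le\alpha/4$. Take $z_1$ and $\tau$ from Lemma 4, for a set $A$ that contains $a$ and the recorded points. There is $v>0$ such that adding the pair $(a,v)$ has the following effects.*

*(i) The new polygon $Q(z_1)$ has angle at least $\beta$ at $\pm(a-z_1)/v$, and at least $\alpha/2$ at the previously marked nodes.*

*(ii) If no new mark is made, the new record is $(\alpha-4\beta,Z')$-admissible for some disc $Z'\subset Z$ of radius $\tau/20$.*

**Proof.** Let $q$ be the boundary point of the old polygon $Q=Q(z_1)$ on the ray through $a-z_1$. Suppose first that the angle at $q$ is at least $\beta$. Then $q$ is a node. Nodes that come from points other than $a$ are not parallel to $a-z_1$, so $q=(a-z_1)/v$ for a recorded pair $(a,v)$. With this $v$ the record does not change, and both assertions hold.

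Otherwise, move a point $p$ outward from $q$ along the ray. The angle of $\operatorname{conv}(Q\cup\{\pm p\})$ at $p$ equals $\pi$ minus the angle under which $Q$ is seen from $p$. It is continuous, tends to the angle of $Q$ at $q$ as $p\to q$, and tends to $\pi$ as $p\to\infty$. Stop where it equals $\beta$, and define $v$ by $p=(a-z_1)/v$. The old nodes lose a total angle of $2\beta\le\alpha/2$, which proves (i).

For (ii), let $p',p,p''$ be consecutive vertices of the new polygon, in counterclockwise order. The initial nodes are still vertices, so these three points lie in the sector between two consecutive initial nodes. Thus $p'$ and $p''$ are old nodes, and

$$\det(p',p)>0,\qquad\det(p,p'')>0,\qquad\det(p',p'')>0.$$

Now regard the three nodes as functions of $z\in B(z_1,\tau/10)$. These determinants vanish only on lines through two points of $A$, so they stay positive. Hence $p=s'p'+s''p''$ with $s',s''>0$, and

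$$W(z):=\det(p-p',\,p''-p)=(s'+s''-1)\det(p',p'').$$

Each difference of nodes is a constant vector plus a scalar multiple of $z$. Since $\det(z,z)=0$, the function $W$ is affine. It follows that $W(z)\le W(z_1)$ on a half of $B(z_1,\tau/10)$. Let $Z'$ be a disc of radius $\tau/20$ in this half, and let $z\in Z'$.

If $W(z)\le0$, then $p$ lies in the triangle with vertices $0,p',p''$, so adding $\pm p$ does not change $Q(z)$.

If $W(z)>0$, let $\beta(z)$ be the turning angle from $p-p'$ to $p''-p$. Lemma 4 with $t=1/10$ gives

$$0<\beta(z)\le\beta+0.4<\pi/2,\qquad\sin\beta(z)=\frac{W(z)}{\|p-p'\|\,\|p''-p\|}\le\frac{\sin\beta}{0.81}.$$

Thus $\beta(z)\le\pi\beta/1.62\le2\beta$. The new polygon contains $p'$ and $p''$, so its angle at $p$, and by symmetry at $-p$, is at most $2\beta$. The old nodes lose at most $4\beta$ in total. □

**Lemma 6.** *Let $h_1,\dots,h_P$ be polygonal norms in the plane with $\frac12\|\cdot\|\le h_j\le\|\cdot\|$. On any ray, the angle of the unit ball of their mean is at least one quarter of the mean of their angles on that ray.*

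**Proof.** Let $y$ be the unit vector of the ray and $h$ any such norm. The set $\partial h(y)$ is a segment in $B(0,1)$, possibly a point, on the line $\langle g,y\rangle=h(y)$. The angle in question is the angle that this segment subtends at $0$. Along the segment, the derivative of length with respect to this angle is $\|g\|^2/h(y)\in[1/2,2]$. Finally, the length of $\partial h(y)$ is averaged when the norms are averaged. □

**Proof of Theorem 2.** Take $\nu=\max(\mu,1/2)$ and write $x=(a,w)\in\mathbb R^2\times\mathbb R^{n-2}$. The function will be

$$f(x)=\sqrt{h(a-z)^2+\|w\|^2}, \tag{3A}$$

so it is enough to supply the values of $h(a-z)$. We may assume that every round contains a query.

Before round $k$ we have an $(\alpha_{k-1},Z_{k-1})$-admissible record in which all pairs are marked. Let $r_{k-1}$ be the radius of $Z_{k-1}$. Apply Lemma 4 to the recorded points together with the planar parts of the new queries. It gives $z_1$ and

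$$\tau_k\ge\frac{r_{k-1}}{2(k_0+kP_k)^2}.$$

For each new query separately, apply Lemma 5(i) to the current record with $\beta=\alpha_{k-1}/4$. Each application gives a norm whose unit ball is the enlarged $Q(z_1)$. These norms satisfy (2A) and take the recorded values, and so does their mean $\bar h$.

For every new query $a$, answer $\bar h(a-z_1)$ and add this pair, marked, to the record. The norm $\bar h$ is linear on each sector between consecutive nodes, so its unit ball is the new $Q(z_1)$. By Lemma 6, all its angles at nodes are at least $\alpha_{k-1}/(16P_k)$. Put

$$\alpha_k=\frac{\alpha_{k-1}}{32P_k},\qquad r_k=\frac{\alpha_k\tau_k}4,\qquad Z_k=B(z_1,r_k)\subset Z_{k-1}.$$

By Lemma 4, the new record is $(\alpha_k,Z_k)$-admissible. Each planar query of round $k$ lies on one of the lines of that lemma, so its distance from $Z_k$ is at least $\tau_k-r_k\ge r_k$.

Since $P_k$ is nondecreasing, both $\log(1/\alpha_k)$ and $\log(r_{k-1}/r_k)$ are at most $Ck\log2P_k$. Summation gives $\log(1/r_k)\le Ck^2\log2P_k$.

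Let $z$ be the common point of the discs $Z_k$. The norms $h_z$ of the successive records decrease pointwise to a norm $h$ that satisfies (2A). By (1A), $h(a-z)$ agrees with every answer. Hence (3A) is a shifted norm in $F_0$, with $x^*=(z,0)$, on which the method makes exactly the queries considered. This proves (7). □

**Proof of Theorem 3.** Take $\nu=\max(\mu\sqrt m,1/2)<1$. Write $x=(a^1,\dots,a^m,w)$ with $a^i\in\mathbb R^2$, and keep a separate record, with its own $\alpha$ and $Z$, for each of the $m$ blocks. For any centres $z^i$ in the current discs, let $h^i$ be the corresponding norms. By (2A),

$$f(x)=\sqrt{\max_i h^i(a^i-z^i)^2+\|w\|^2}$$

is a shifted norm in $F_0$.

At each query, apply Lemma 5 in every block with $\beta=\alpha/(16m)$, and add the resulting pair $(a^i,v^i)$. Mark it in one block where $v^i$ is largest, and answer $\sqrt{\max_i(v^i)^2+\|w\|^2}$. The records remain admissible with the following parameters:

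- In the selected block, by Lemma 5(i) and Lemma 4, the new angle bound is $\alpha'=\alpha/(32m)$ and the new radius is $\alpha'\tau/4$.
- In every other block, by Lemma 5(ii), the new angle bound is $\alpha(1-1/(4m))$ and the new radius is $\tau/20$.

By (1A), every choice of centres in the final discs is consistent with all the answers.

After $N$ queries, some block has been selected at most $N/m$ times. Throughout the process, this block satisfies

$$\log\frac1\alpha\le\log\frac1{\alpha_0}+\frac Nm\log(32m)+\frac N{2m}\le C+\frac Nm\log(64m).$$

At every query, $\tau$ is at least the current radius divided by $2(k_0+N)^2$. The final radius $r$ of this block therefore satisfies

$$\log\frac1r\le\frac{N^2}{m^2}\log(64m)+C(N+1)\log(N+2).$$

The output is at distance at least $r$ from one of two minimizers that correspond to the ends of a diameter of this disc. Accuracy $\varepsilon$ thus requires $L\le\log(1/r)$. Letting $\varepsilon\to0$ completes the proof. □

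**Proof of Theorem 4.** Let $\kappa=\min\{M/16,(1-\mu)/2\}$, and let $\zeta_0,\zeta_1,\dots$ be independent uniform signs. Start from $r_0=s_0=1$, $a_0=0$, $t_0=0\in\mathbb R^n$. With $d_j=\kappa r_j^2$, define

$$r_{j+1}=\frac{d_j}{16},\qquad t_{j+1}=t_j+\frac{\zeta_jd_j}8e_1,\qquad a_{j+1}=a_j+\frac{d_j}2,\qquad s_{j+1}=s_j-\kappa r_j.$$

Put $V_j(x)=a_j+s_j\|x-t_j\|$ and $f=\sup_jV_j$. Since $\mu\le s_j\le1$, the function $f$ is convex and 1-Lipschitz. The balls $B_j=B(t_j,r_j)$ are nested, and the two possibilities for $B_{j+1}$ are disjoint. The limit $x^*$ of $t_j$ satisfies $\|x^*-t_j\|\le d_j/4\le r_j/8$. Also,

$$\big|V_{j+1}(x)-V_j(x)-d_j/2+\kappa r_j\|x-t_j\|\big|\le d_j/8.$$

Hence $V_{j+1}<V_j$ outside $B_j$, while $V_{j+1}>V_j$ where $\|x-t_j\|<3r_j/8$.

It follows that $f(x^*)=a_\infty:=\lim a_j$ and $f(x)\ge a_\infty+\mu\|x-x^*\|$, which is (B). Outside $B_j$ we have $f=\max_{i\le j}V_i$, which depends only on the first $j$ signs.

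At $x\ne x^*$, every subgradient is a convex combination of gradients of active functions $V_j$. If $V_j$ is active, then $\|x-t_j\|\ge3r_j/8$, so $\|x-x^*\|\ge r_j/4$. For $g=\nabla V_j(x)$ we obtain

$$|f(x)-f^*-\langle g,x-x^*\rangle|=|a_j-a_\infty+\langle g,x^*-t_j\rangle|\le d_j\le16\kappa\|x-x^*\|^2.$$

Thus $f\in F_M$.

Fix the random choices of a method that uses $N$ values, and count its output as one more query. Before each answer, reveal further signs until the query lies outside the last known ball. The answer then depends only on revealed signs. After each new sign, the query remains inside with conditional probability at most $1/2$. The expected total number of revealed signs is therefore at most $2(N+1)$.

With probability at least $1/2$, the output lies outside $B_J$ for $J=4(N+1)$, and its error exceeds $r_J/2$. By averaging, this holds for some fixed sequence of signs with probability at least $1/2$ over the choices of the method. So $\varepsilon\ge r_J/2$ is necessary. Since $r_J=(\kappa/16)^{2^J-1}$, the theorem follows. □

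**Proof of Corollary 3.** Repeat the proof of Theorem 2 with $P_k=1$ and $\nu=\max(\mu\sqrt{n-1},1/2)$, replacing (3A) by

$$f(x)=\frac{h(a-z)+\sum_j|w_j|}{\sqrt{n-1}}.$$

This is again a shifted norm in $F_0$. Treat the output as query $N+1$, stop there, and take any $z\in Z_{N+1}$ with $h=h_z$.

The unit ball of $h$ has at most $2(k_0+N+1)$ vertices. Its polar is a centrally symmetric polygon, and hence a sum of at most $k_0+N+1$ segments $[-c_i,c_i]$. Thus $h(a-z)=\sum_i|\langle c_i,a-z\rangle|$, and $f$ has the form (8) after the residuals are rescaled. □
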